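# A Short Proof of the Regret Bound for Reinforcement Learning in Respondent-Driven Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondent-driven sampling (RDS) reaches hidden populations through referral coupons, and reinforcement learning (RL) can tune these coupons while a study is running. Weltz et al. (2025) showed that, under a branching process model, a weighted likelihood estimator converges at the parametric rate and the strategy fitted with it has regret of the same order. We give a short, self-contained proof of both statements. One elementary comparison inequality replaces the martingale limit theorems, the bracketing argument, and the matrix normalization of the original proof. The stabilizing variance assumption is not needed. The result also holds for any allocation-dependent weights bounded away from zero and infinity, so it covers the ordinary maximum likelihood estimator.

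---

Many populations of interest in public health have no sampling frame and can be reached only through their members' social ties. Respondent-driven sampling (RDS; Heckathorn, 1997) does this by giving participants coupons to pass to their contacts. The coupons affect who is recruited next, so allocating them is a sequential decision problem. Weltz et al. (2025) address this problem with reinforcement learning (RL) and a branching process model of recruitment. Related budgeted planning problems are studied by Pan et al. (2026) and Kong et al. (2026).

The main guarantee of Weltz et al., their Theorems 2.1 and 2.2, says that estimation error and regret both decay as the inverse square root of the number of recruiters observed. Their proof extends the bandit analysis of Zhang et al. (2021). It derives a strong law for branching data from martingale limit theory (Hall and Heyde, 1980) and makes that law uniform by bracketing. It then inverts the score equation after normalizing by a sequence of deterministic matrices. The last step relies on square-root importance weights and on an assumption that the normalized information converges, which the authors regard as central to their extension.

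Stabilizing the variance is important when the goal is a limiting distribution (Zhang et al., 2021; Leiner et al., 2025, 2026). A rate requires less, as is familiar from stochastic regression (Lai and Wei, 1982). We use only the following one-sided fact. *If a statistic has nonnegative conditional mean under every allocation, then its observed average is at least a fixed multiple of its average conditional mean under uniform allocation, up to an error of parametric order.* Applied to the log-likelihood ratio, the score, and the negative Hessian, this fact yields the rate. None of the information matrices has to converge, and none is inverted.

The ingredients have classical origins. Proving consistency and then expanding locally is the usual plan, also for dependent data (Crowder, 1976), and Weltz et al. follow it too. Our covering argument goes back to Wald (1949), and we obtain the rate by comparing values of the criterion, as in van der Vaart (1998, Theorem 5.52). The comparison inequality combines the stopping device of Lenglart (1977) with a bound on weighted conditional means that appears in Zhang et al. and Weltz et al. The passage to regret is a form of the simulation lemma (Kearns and Singh, 2002). Everything we use from these sources is proved below.

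This note makes three contributions: (1) a short proof of the rate and the regret bound; (2) removal of the stabilizing variance assumption; and (3) an extension to general bounded weights. Section 1 describes the model. Section 2 states the assumptions and theorems and shows that the removed assumption is a real restriction. Section 3 discusses scope, and the Supplemental Materials contain the complete proofs.

## 1 Setup and Notation

We work in the correctly specified branching model of Weltz et al. Participants are grouped into finite epochs $\mathcal E_0,\mathcal E_1,\ldots$, where $\mathcal E_0\neq\emptyset$ and $\mathcal E_j$ consists of the recruits of $\mathcal E_{j-1}$. Put
$$\kappa_j=|\mathcal E_j|,\qquad \overline{\mathcal E}_{J-1}=\bigcup_{j<J}\mathcal E_j,\qquad \bar\kappa_J=|\overline{\mathcal E}_{J-1}|.$$
Let $\mathcal F_j$ be generated by the data of epochs $0,\ldots,j$, excluding the coupon allocations made in epoch $j$.

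For $i\in\mathcal E_{j-1}$, the record $D_i$ consists of the allocation $A_i$ and the number, arrival times, covariates, and outcomes of the recruits of $i$. The records of this epoch are $\mathcal F_j$-measurable and are conditionally independent given $\mathcal F_{j-1}$. The learning algorithm draws $A_i$ from an allowed set $\psi_i$ with probabilities $p_i(a)$, where $\psi_i$ and $p_i$ are determined by $\mathcal F_{j-1}$.

Given $\mathcal F_{j-1}$ and $A_i$, the rest of $D_i$ has log-density $l_i(\beta)$. The parameter lies in a bounded open set $\mathcal B\subset\mathbb R^k$, and its true value is $\beta^*\in\mathcal B$. Write
$$d_i(\beta)=l_i(\beta^*)-l_i(\beta),\qquad \dot l_i=\nabla l_i(\beta^*),\qquad \ddot l_i=\nabla^2 l_i(\beta^*).$$
Including the term $\log p_i(A_i)$ in $l_i$ would change none of these quantities.

Let $\mathbb E_i^a$ denote expectation under $\beta^*$ given $\mathcal F_{j-1}$ and $A_i=a$. The conditional expectations under the algorithm and under uniform allocation are, respectively,
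$$\mathbb E_i=\sum_{a\in\psi_i}p_i(a)\,\mathbb E_i^a,\qquad \widetilde{\mathbb E}_i=\frac1{|\psi_i|}\sum_{a\in\psi_i}\mathbb E_i^a .$$

To evaluate strategies, index participants by order of arrival. Let $H^v$ be the history available when participant $v$ receives coupons. It determines the outcome $Y^v\in[0,1]$ and the indicator $\Delta^v$ that the budget has not been exceeded. A strategy $\pi\in\Pi$ sets $A^v=\pi^v(H^v)$. Given $(H^{v-1},A^{v-1})$, the new information in $H^v$ has log-density $q^v(\beta)$. The value of $\pi$ at a history $h$ is
$$V^n(h,\pi;\beta)=\mathbb E_{\beta,\pi}\Big(\sum_{v\ge n}\Delta^vY^v\;\Big|\;H^n=h\Big),$$
and $\pi^{\rm opt}$ maximizes $V^n(h,\cdot\,;\beta^*)$ over $\Pi$. Assumptions 1 and 2 of Weltz et al. give this value its causal interpretation and play no further role here.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\succeq$ is the positive semidefinite order.

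## 2 Reinforcement Learning for RDS

Weltz et al. allocate coupons by Thompson sampling with clipping. We need only the following property of the algorithm. In each assumption, the numbers in parentheses refer to the corresponding assumptions of their paper.

**Assumption A** (Clipping; 3 and 4). There is a constant $\rho\ge1$ such that, almost surely, $p_i(a)\ge\rho^{-2}$ for all $i$ and $a\in\psi_i$.

This forces $|\psi_i|\le\rho^2$, and therefore
$$\rho^{-2}\le|\psi_i|\,p_i(a)\le\rho^2. \tag{1}$$
We allow any weights $W_i=w_i(A_i)$, with $w_i$ determined by $\mathcal F_{j-1}$ for $i\in\mathcal E_{j-1}$, such that
$$\rho^{-1}\le w_i(a)\le\rho. \tag{2}$$
The constant $\rho$ may be enlarged to accommodate given weights. By (1), the weights $W_i=\{|\psi_i|p_i(A_i)\}^{-1/2}$ of Weltz et al. satisfy (2). So does $W_i\equiv1$.

A *statistic* is a family $z=(z_i)$ in which $z_i$ is determined by $D_i$ and $\mathcal F_{j-1}$ for $i\in\mathcal E_{j-1}$. Its observed average and its uniform-allocation average are
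$$\langle z\rangle_J=\frac1{\bar\kappa_J}\sum_{i\in\overline{\mathcal E}_{J-1}}W_iz_i,\qquad [z]_J=\frac1{\bar\kappa_J}\sum_{i\in\overline{\mathcal E}_{J-1}}\widetilde{\mathbb E}_iz_i .$$
We say that $z$ has *bounded $r$th moment* if $\sup_i\widetilde{\mathbb E}_i\|z_i\|^r<\infty$ almost surely. By (1), using $\mathbb E_i$ here gives the same condition.

The estimator $\hat\beta_J$ maximizes $\langle l(\beta)\rangle_J$ over $\mathcal B$. We use only the consequence
$$\langle d(\hat\beta_J)\rangle_J\le0. \tag{3}$$

### 2.1 Asymptotic Regret Bounds

The rate of estimation requires four more assumptions.

**Assumption B** (Supercritical growth; 5). For some $m>1$, the ratio $\kappa_j/m^j$ converges almost surely to a finite random variable $\mathscr I$, and $\Omega_+=\{\mathscr I>0\}$ has positive probability.

**Assumption C** (Smoothness and moments; 7, 8, 9, and 13). Each $l_i$ is twice differentiable, and $\dot l$ and $\ddot l$ have bounded second moment. There are nonnegative statistics $g$, with bounded second moment, and $f$, with bounded first moment, for which the following hold almost surely.

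1. For all $i$ and $\beta,\beta'\in\mathcal B$, we have $|l_i(\beta)-l_i(\beta')|\le g_i\|\beta-\beta'\|$.
2. For every $\epsilon>0$ there is a constant $\delta_\epsilon>0$ such that $\|\nabla^2l_i(\beta)-\ddot l_i\|\le\epsilon f_i$ for all $i$ whenever $\|\beta-\beta^*\|\le\delta_\epsilon$.

**Assumption D** (Separation; 10). For $\epsilon>0$, let $\mathcal B_\epsilon=\{\beta\in\mathcal B:\|\beta-\beta^*\|>\epsilon\}$. For each $\epsilon$ there is $\delta>0$ such that, almost surely on $\Omega_+$, we have $\inf_{\beta\in\mathcal B_\epsilon}[d(\beta)]_J\ge\delta$ for all large $J$.

**Assumption E** (Information; 12). There is $\gamma>0$ such that, almost surely on $\Omega_+$, we have $[\dot l\dot l^\top]_J\succeq\gamma I$ for all large $J$.

Assumptions C and D control the shape of the likelihood, and Assumption E gives it curvature at the truth. Assumption B is used only through
$$\bar\kappa_J=O(m^J)\ \text{ a.s.},\qquad m^J=O(\bar\kappa_J)\ \text{ a.s. on }\Omega_+, \tag{4}$$
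which follow from summing a geometric series and from $\bar\kappa_J\ge\kappa_{J-1}$.

Assumption 11 of Weltz et al. has no counterpart in this list. With $\eta_J=\bar\kappa_J[\dot l\dot l^\top]_J$, it asks for deterministic positive definite matrices $\Sigma_J$ such that $\Sigma_J^{-1/2}\eta_J\Sigma_J^{-1/2}$ converges in probability to a positive definite limit.

Stochastic orders "on $\Omega_+$" refer to $\mathbb P(\cdot\mid\Omega_+)$. They imply the same orders on each of the events $\{\mathscr I>\delta\}$ used by Weltz et al.

**Theorem 2.1.** *Under Assumptions A–E, for any weights satisfying (2),*
$$\hat\beta_J-\beta^*=O_p(\bar\kappa_J^{-1/2})\quad\text{on }\Omega_+.$$

Regret is evaluated at a sequence of histories $H^{n_J}=h_J$. Weltz et al. take $n_J$ to be the first arrival after the coupons of epoch $J$ have expired, but the choice does not matter for the proof. The following conditions are imposed at these histories, with constants $S$ and $K$ that do not depend on $J$ or on $\pi\in\Pi$.

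**Assumption F** (Remaining budget; 6). The remaining budget pays for at most $S$ participants, so the sum defining $V^{n_J}$ runs over $n_J\le v<n_J+S$.

**Assumption G** (Lipschitz arrivals; 14). For $n_J<v<n_J+S$ there are nonnegative variables $e_v$ such that, for all $\beta\in\mathcal B$,
$$|q^v(\beta)-q^v(\beta^*)|\le e_v\|\beta-\beta^*\|,\qquad \mathbb E_{\beta^*,\pi}(e_v\mid H^{n_J}=h_J)\le K.$$

These two conditions make explicit the conventions of the original proof. Weltz et al. assume the horizon bound, which they call $S^*$, at the start of their proof of Theorem 2.2. That proof applies their moment bound on $e_v$ to the process started from the given history, uniformly over $\Pi$. They assume a second moment, whereas a first moment suffices here.

**Theorem 2.2.** *Let $\hat\pi_J$ maximize $V^{n_J}(h_J,\cdot\,;\hat\beta_J)$ over $\Pi$. Under Assumptions F and G,*
$$0\le V^{n_J}(h_J,\pi^{\rm opt};\beta^*)-V^{n_J}(h_J,\hat\pi_J;\beta^*)\le 2S^2K\,\|\hat\beta_J-\beta^*\|.$$
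*Under Assumptions A–G, the regret is therefore $O_p(\bar\kappa_J^{-1/2})$ on $\Omega_+$.*

Taking $W_i=\{|\psi_i|p_i(A_i)\}^{-1/2}$ gives Theorems 2.1 and 2.2 of Weltz et al.

### 2.2 A Branching Process Example

The following example shows that the stabilizing variance assumption does not follow from the others. It is not used in the proofs.

Take one seed, one available allocation, unit costs, and a bounded remaining budget. Each participant recruits exactly two people, after independent delays uniform on $[1,2]$. The seed's covariate is a fair coin in $\{0,1\}$, and each recruit has the opposite covariate to their recruiter. A recruit's outcome is Bernoulli$(\beta)$ if the recruiter has covariate 1 and Bernoulli$(1/2)$ otherwise, where $\mathcal B=(1/4,3/4)$.

Let $N_J$ count the members of $\overline{\mathcal E}_{J-1}$ with covariate 1. Since $\kappa_j=2^j$, the fraction $N_J/\bar\kappa_J$ is $2/3+o(1)$ when epoch $J-1$ has covariate 1 and $1/3+o(1)$ otherwise. Thus Assumptions D and E hold. The remaining assumptions are immediate, because the Bernoulli log-likelihood has bounded derivatives of each order on $\mathcal B$.

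The information $\eta_J=2N_J/\{\beta^*(1-\beta^*)\}$ takes one of two values, according to the seed's covariate. The ratio of these values tends to $2$ along odd $J$ and to $1/2$ along even $J$. If $\eta_J/\Sigma_J$ had a positive finite limit in probability for some deterministic $\Sigma_J$, this ratio would converge. Hence Assumption 11 of Weltz et al. fails.

## 3 Discussion

The regret guarantee for adaptive RDS needs a lower bound on the information, but it needs neither convergence of the information nor variance-stabilizing weights. In particular, it holds for the unweighted likelihood of complete epochs. This also reduces what must be checked in applications: Weltz et al. develop a law of large numbers on Galton–Watson trees to verify convergence of the information in their working model.

We have not revisited that model-specific verification (their Theorem 2.3) or their separate result on post-study confidence sets (their Theorem 3.1). As in the original regret theorem, the branching model is assumed to be correct. This is what supplies the signs in Lemma 5.2. Under misspecification, unweighted estimators can be inconsistent even in contextual bandits (Guo and Xu, 2026).

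---

# Supplemental Materials

## 4 Glossary

| Symbol | Meaning |
|---|---|
| $\bar\kappa_J$ | number of participants in epochs $0,\ldots,J-1$ |
| $d_i(\beta)$ | $l_i(\beta^*)-l_i(\beta)$ |
| $\dot l_i,\ \ddot l_i$ | score and Hessian at $\beta^*$ |
| $\mathbb E_i^a,\ \mathbb E_i,\ \widetilde{\mathbb E}_i$ | conditional mean under allocation $a$, the algorithm, and uniform allocation |
| $\langle z\rangle_J,\ [z]_J$ | averages of $W_iz_i$ and of $\widetilde{\mathbb E}_iz_i$ |
| $c$ | the constant $\rho^{-3}$ |

## 5 Proof of Theorem 2.1

### 5.1 Supporting Lemmas

**Lemma 5.1** (Comparison). *Let $z$ be a statistic whose values are real numbers or symmetric matrices. The following hold on $\Omega_+$.*

*(a) If $z$ has bounded first moment, then $\langle z\rangle_J=O_p(1)$.*

*(b) If $z$ has bounded second moment and $\mathbb E_i^az_i\succeq0$ for all $i$ and $a\in\psi_i$, then*
$$\langle z\rangle_J\succeq c\,[z]_J-O_p(\bar\kappa_J^{-1/2})\,I.$$

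*Proof.* We work under the unconditioned measure $\mathbb P$. For (a), set $r=1$ and $\xi_j=\sum_{i\in\mathcal E_{j-1}}W_iz_i$. For (b), set $r=2$ and $\xi_j=\sum_{i\in\mathcal E_{j-1}}\{W_iz_i-\mathbb E_i(W_iz_i)\}$. In both cases, let $B_0=0$ and
$$B_j=\sum_{i\in\overline{\mathcal E}_{j-1}}\mathbb E_i\|W_iz_i\|^r .$$
The sequence $B_j$ is nondecreasing, and $B_j$ is $\mathcal F_{j-1}$-measurable. By (1), (2), and (4), $\sup_jB_j/m^j<\infty$ almost surely.

For any constant $b>0$,
$$\mathbb E\Big\|\sum_{j=1}^J\mathbb I(B_j\le b)\,\xi_j\Big\|^r\le\mathbb E\sum_{j=1}^J\mathbb I(B_j\le b)(B_j-B_{j-1})\le b.$$
For $r=1$, the first step is the triangle inequality followed by conditioning on $\mathcal F_{j-1}$. For $r=2$, it holds because the cross terms vanish: within an epoch by conditional independence, and between epochs because $\mathbb I(B_j\le b)\xi_j$ has mean zero given $\mathcal F_{j-1}$. The second step is a telescoping sum.

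All the indicators equal one when $B_J\le b$. Taking $b=tm^J$, Markov's inequality gives
$$\mathbb P\Big(\Big\|\sum_{j=1}^J\xi_j\Big\|^r>t^2m^J\Big)\le\mathbb P(B_J>tm^J)+\frac1t .$$
The right side tends to zero as $t\to\infty$, uniformly in $J$. Hence $\sum_{j\le J}\xi_j=O_p(m^{J/r})$, which is $O_p(\bar\kappa_J^{1/r})$ on $\Omega_+$ by (4). Dividing by $\bar\kappa_J$ proves (a). It also proves (b), since (1) and (2) give
$$\mathbb E_i(W_iz_i)=\sum_{a\in\psi_i}p_i(a)w_i(a)\,\mathbb E_i^az_i\succeq c\,\widetilde{\mathbb E}_iz_i. \qquad\blacksquare$$

By Assumption C and Taylor's theorem along a segment, there is a deterministic function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that for all $i$ and all $u$ in a fixed ball about zero,
$$\Big|d_i(\beta^*+u)+u^\top\dot l_i+\tfrac12u^\top\ddot l_iu\Big|\le\omega(\|u\|)\,\|u\|^2f_i. \tag{5}$$
The next lemma records three standard likelihood facts. We include the proof so that no condition on differentiating under the integral sign is needed.

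**Lemma 5.2** (Signs). *For all $i$, $a\in\psi_i$, and $\beta\in\mathcal B$,*
$$\mathbb E_i^ad_i(\beta)\ge0,\qquad \mathbb E_i^a\dot l_i=0,\qquad \mathbb E_i^a(-\ddot l_i)\succeq\mathbb E_i^a(\dot l_i\dot l_i^\top)\succeq0.$$

*Proof.* These expectations and $\mathbb E_i^af_i$ are finite by Assumption C. Let $\phi(x)=e^{-x}-1+x\ge0$. Since $e^{l_i(\beta)}$ is a density, $\mathbb E_i^ae^{-d_i(\beta)}\le1$. Therefore
$$\mathbb E_i^ad_i(\beta)\ge\mathbb E_i^a\phi\{d_i(\beta)\}\ge0. \tag{6}$$
Fix $u$, put $\beta=\beta^*+tu$, and let $t\to0$. By (5), the left side of (6) equals
$$-t\,u^\top\mathbb E_i^a\dot l_i+\tfrac12t^2\,u^\top\mathbb E_i^a(-\ddot l_i)\,u+o(t^2).$$
It is nonnegative for both signs of $t$, so the linear term vanishes. Now divide (6) by $t^2$. Since $\phi\{d_i(\beta^*+tu)\}/t^2\to\tfrac12(u^\top\dot l_i)^2$, Fatou's lemma gives the last claim. $\blacksquare$

For the rest of this section, probabilities and stochastic orders are conditional on $\Omega_+$.

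### 5.2 Consistency

Fix $\epsilon>0$ with $\mathcal B_\epsilon\ne\emptyset$, and take $\delta$ from Assumption D. Given $\tau>0$, choose a finite set $G\subset\mathcal B_\epsilon$ such that every point of $\mathcal B_\epsilon$ is within distance $\tau$ of a point of $G$.

We have $|d_i(\beta)|\le g_i\|\beta-\beta^*\|$. Together with Lemma 5.2, this shows that Lemma 5.1(b) applies to $d(\beta)$ for each $\beta\in G$. On the event $\{\hat\beta_J\in\mathcal B_\epsilon\}$, inequality (3) and the Lipschitz bound give
$$0\ge\langle d(\hat\beta_J)\rangle_J\ge\min_{\beta\in G}\langle d(\beta)\rangle_J-\tau\langle g\rangle_J\ge c\delta-o_p(1)-\tau\langle g\rangle_J .$$
Thus
$$\limsup_{J\to\infty}\mathbb P(\hat\beta_J\in\mathcal B_\epsilon)\le\limsup_{J\to\infty}\mathbb P\Big(\langle g\rangle_J\ge\frac{c\delta}{2\tau}\Big).$$
By Lemma 5.1(a), $\langle g\rangle_J=O_p(1)$, so the right side tends to zero as $\tau\to0$. Hence $u_J:=\hat\beta_J-\beta^*=o_p(1)$.

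### 5.3 Convergence Rate

By Lemma 5.2, we may apply Lemma 5.1(b) to each coordinate of $\dot l$ and of $-\dot l$, and to the matrix $-\ddot l$. Since $[\dot l]_J=0$ and $[-\ddot l]_J\succeq[\dot l\dot l^\top]_J$, this and Assumption E give
$$\langle\dot l\rangle_J=O_p(\bar\kappa_J^{-1/2}),\qquad \langle-\ddot l\rangle_J\succeq\{c\gamma-o_p(1)\}I.$$
Also, $\omega(\|u_J\|)\langle f\rangle_J=o_p(1)$ by consistency and Lemma 5.1(a). With probability tending to one, (5) applies at $u_J$, and (3) yields
$$
\begin{aligned}
0\ge\langle d(\hat\beta_J)\rangle_J
&\ge-u_J^\top\langle\dot l\rangle_J+\tfrac12u_J^\top\langle-\ddot l\rangle_J\,u_J-\omega(\|u_J\|)\langle f\rangle_J\|u_J\|^2\\
&\ge-\|u_J\|\,\|\langle\dot l\rangle_J\|+\tfrac14c\gamma\|u_J\|^2 .
\end{aligned}
$$
On this event, $\|u_J\|\le4\|\langle\dot l\rangle_J\|/(c\gamma)$. Therefore $u_J=O_p(\bar\kappa_J^{-1/2})$. $\blacksquare$

## 6 Proof of Theorem 2.2

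Write $n=n_J$ and $V(\pi;\beta)=V^n(h_J,\pi;\beta)$. Fix $\pi\in\Pi$ and $\beta\in\mathcal B$. Starting from $h_J$ and following $\pi$, the remaining arrivals have density
$$L_\beta=\exp\sum_{n<v<n+S}q^v(\beta)$$
with respect to a measure that does not depend on $\beta$. Let $\Lambda=\log(L_\beta/L_{\beta^*})$.

The cumulative outcome lies in $[0,S]$, and the positive and negative parts of $L_{\beta^*}-L_\beta$ have equal integrals. Using $(1-e^x)_+\le|x|$ and Assumption G, with expectations conditional on $H^n=h_J$, we obtain
$$
\begin{aligned}
|V(\pi;\beta)-V(\pi;\beta^*)|
&\le S\int(L_{\beta^*}-L_\beta)_+
=S\,\mathbb E_{\beta^*,\pi}(1-e^\Lambda)_+\\
&\le S\,\mathbb E_{\beta^*,\pi}|\Lambda|
\le S^2K\|\beta-\beta^*\|.
\end{aligned}
$$
This deterministic inequality holds for every $\pi$ and $\beta$, so it may be evaluated at data-dependent values. Since $V(\pi^{\rm opt};\hat\beta_J)\le V(\hat\pi_J;\hat\beta_J)$,
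$$
\begin{aligned}
0&\le V(\pi^{\rm opt};\beta^*)-V(\hat\pi_J;\beta^*)\\
&\le\{V(\pi^{\rm opt};\beta^*)-V(\pi^{\rm opt};\hat\beta_J)\}+\{V(\hat\pi_J;\hat\beta_J)-V(\hat\pi_J;\beta^*)\}\\
&\le2S^2K\|\hat\beta_J-\beta^*\|.
\end{aligned}
$$
By Theorem 2.1, the last expression is $O_p(\bar\kappa_J^{-1/2})$ on $\Omega_+$. $\blacksquare$
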